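# Optimal Smoothness and Minimax Error Bounds for Generators with Any Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth a generator can be when its latent dimension $k$ exceeds the data dimension $d$. Optimal transport produces a positive density of Hölder order $s$ on the torus from a map of order $s+1$. We show that with $k\ge d$ latent variables the critical order is exactly $\max\{s+1,k/d\}$. In the worst case, extra latent variables therefore give nothing until $k>d(s+1)$, and from then on the smoothness of the density is irrelevant. We also find, up to logarithmic factors, the minimax rate for learning a distribution with a $\beta$-smooth generator under the $\gamma$-Hölder adversarial loss, for all $k$, $d$, $\beta>1$ and $\gamma>0$. To prove these results, we build exact generators by matching equal-mass cells in spaces of different dimensions at every scale. We also establish an entropy bound for pushforwards of smooth maps that requires no rank condition.

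## 1 Introduction

A generative model represents a distribution on $\mathbb R^d$ as the law of $g(Z)$, where $Z$ is a simple random vector in $\mathbb R^k$. Generative adversarial networks (Goodfellow et al., 2014) usually take $k<d$. Augmented flows (Huang et al., 2020) and stochastic diffusion samplers (Ho et al., 2020) take $k>d$.

The smoothness of $g$ enters the theory in two ways. Some analyses assume a density of Hölder order $s$, set $k=d$, and obtain a generator of order $s+1$ from optimal transport (Chen et al., 2020). Others assume that the data have a smooth generator and ask how fast their law can be learned (Schreuder et al., 2021; Chae, 2022; Stéphanovitch et al., 2024). To our knowledge, these works and the literature on transport maps leave the following questions open.

(a) Can additional latent variables give a generator smoother than the optimal transport map, and by how much?

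(b) What is the minimax rate for learning a distribution with a smooth generator when $k>d$? The known sharp rates assume $k\le d$.

Our starting point is a device of Liu et al. (2021, Theorem 4.3), who analyzed bidirectional GANs without optimal transport. They pair $n$ equally weighted latent points with $n$ equally weighted data points. Their generator rests at each data point and crosses to the next one over a short interval. Only the numbers of points must agree, so the two dimensions are unrelated.

We apply this device at every scale. With $n$ cells on each side, a latent cell has width $n^{-1/k}$ and a data cell has width $n^{-1/d}$. The generator thus moves by $r^{k/d}$ over a latent distance $r$, which suggests smoothness $k/d$. We show that this smoothness can be approached while generating the target exactly, and that no other construction does better.

### 1.1 Contributions

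We answer both questions.

1. For $k>d$, every density on the torus that is bounded above and below has an exact generator of any order $\beta<k/d$. The density need not be continuous.
2. For positive densities of Hölder order $s$, the critical order is $\max\{s+1,k/d\}$.
3. For generators of order $\beta>1$ and discriminators of order $\gamma>0$, the minimax rate is $n^{-\alpha}$ up to logarithmic factors, where
$$
\alpha=\min\left\{\frac12,\ \ \frac{\beta-1+\gamma}{2\beta-2+\min\{k,d\}},\ \ \gamma\max\Big\{\frac\beta k,\frac1d\Big\}\right\}. \tag{1.1}
$$

The matching device gives the first result and the last term of (1.1). Both converses come from a single entropy bound, Theorem 4.3.

**Notation.** We write $m=\min\{k,d\}$, $|A|$ for Lebesgue measure, $\|\cdot\|_1$ for the $L^1$ norm, and $g_\#\nu$ for a pushforward. Let $\beta=r+a$ with $r$ an integer and $0<a\le1$. The norm $\|g\|_{\mathcal H^\beta}$ is the maximum of the supremum norms of the derivatives of order at most $r$ and the $a$-Hölder seminorms of those of order $r$. On a convex domain, interpolation gives, for $0<\rho\le1$,
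$$
\|D^jg\|_\infty\le A\rho^{-j}\ \ (0\le j\le r+1)\quad\Longrightarrow\quad\|g\|_{\mathcal H^\beta}\le CA\rho^{-\beta}. \tag{1.2}
$$
Positive constants $c,C$ may depend on the dimensions, the smoothness orders and the radii of the classes.

## 2 Smooth generative models

### 2.1 Generator and evaluation classes

Let $\nu$ be the uniform distribution on $[0,1]^k$, and define
$$
\mathcal G^\beta(L)=\{g:[0,1]^k\to\mathbb R^d:\ \|g\|_{\mathcal H^\beta}\le L\},\qquad
\mathcal P=\{g_\#\nu:\ g\in\mathcal G^\beta(L)\}.
$$
No injectivity or rank condition is imposed, so members of $\mathcal P$ may have atoms and other singular parts. The loss is the integral probability metric
$$
d_\gamma(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu'):\ \|f\|_{\mathcal H^\gamma(\mathbb R^d)}\le1\Big\}.
$$
On $\mathcal P$, the metric $d_1$ is equivalent to the 1-Wasserstein distance. Given $n$ independent observations from $\mu$, with empirical distribution $\mu_n$, the minimax risk is
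$$
R_n=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal P}\ \mathbb E\,d_\gamma(\hat\mu,\mu).
$$

### 2.2 Assumptions

We study exact generation on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, which removes boundary effects. A map $g:[0,1]^k\to\mathbb R^d$ *generates* a density $p$ if $g(Z)$ modulo $\mathbb Z^d$ has density $p$ for $Z\sim\nu$. We consider two kinds of target.

**Assumption 1 (Bounded density).** The probability density $p$ is measurable and $\Lambda_0^{-1}\le p\le\Lambda_0$.

**Assumption 2 (Smooth density).** The probability density $p$ is positive and belongs to $\mathcal H^s(\mathbb T^d)$, where $s>0$.

Let $\beta^*(k,d,s)$ be the supremum of all $\beta$ such that every density satisfying Assumption 2 has a generator in $\mathcal H^\beta([0,1]^k)$. Neither assumption is used in the bounds on $R_n$.

## 3 Smoothness and error bounds

Theorem 3.1 constructs smooth generators for rough targets. Theorem 3.2 identifies the critical order, and Theorem 3.3 gives the minimax rate. They are proved in the appendix, using the tools of Section 4.

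**Theorem 3.1.** *Let $k>d$ and $0<\beta<k/d$. There is $L=L(k,d,\beta,\Lambda_0)$ such that every density satisfying Assumption 1 is generated by some $g\in\mathcal G^\beta(L)$.*

Any finite order of smoothness can thus be obtained by adding latent variables. One might expect this gain to multiply the gain from a smooth density and give order $k(s+1)/d$. The next theorem shows that the two gains do not combine.

**Theorem 3.2.** *For all $k\ge d\ge1$ and $s>0$,*
$$
\beta^*(k,d,s)=\max\{s+1,\ k/d\}.
$$
*Moreover, there is a single density satisfying Assumption 2 that, for every $k\ge d$, has no generator of any order $\beta>\max\{s+1,k/d\}$.*

In particular, optimal transport has the best worst-case order among all generators with up to $d(s+1)$ latent variables.

**Theorem 3.3.** *Let $k,d\ge1$, $\beta>1$, $\gamma>0$ and $L>0$, and define $\alpha$ by (1.1). For all $n\ge2$,*
$$
c\,n^{-\alpha}(\log n)^{-\gamma(\beta+1)}\ \le\ R_n\ \le\ C\,n^{-\alpha}(\log n)^{(d+3)/2}.
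$$
*The upper bound is attained by an estimator $\hat g_\#\nu$ with $\hat g\in\mathcal G^\beta(L)$.*

For the Wasserstein distance and $k\ge d\ge3$, there are three regimes.

| Latent dimension | Rate, up to logarithmic factors |
|---|---|
| $d\le k\le d+2\beta-2$ | $n^{-\beta/(2\beta+d-2)}$ |
| $d+2\beta-2\le k\le\beta d$ | $n^{-\beta/k}$ |
| $k\ge\beta d$ | $n^{-1/d}$ |

The first $2\beta-2$ surplus latent variables do not change the exponent. Once $k\ge\beta d$, the smoothness assumption no longer improves it.

Earlier bounds can be applied when $k>d$, either by regarding $\mathbb R^d$ as a subspace of $\mathbb R^k$ or by ignoring the generator. In the Wasserstein distance they give $\min\{n^{-\beta/(2\beta+k-2)},n^{-1/d}\}$. For $(k,d,\beta)=(12,3,5)$ this is $n^{-1/3}$, whereas the true rate is $n^{-5/12}$.

## 4 Approximation and stochastic errors

Throughout this section $\beta>1$. Fix an even kernel $K$ on $\mathbb R^d$, equal to a polynomial times $e^{-|x|^2}$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Put $K_h=h^{-d}K(\cdot/h)$ and $h_j=2^{-j}$.

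### 4.1 Decomposition of the estimation error

We estimate the smoothed measures $K_{h_j}*\mu$ separately and then fit one generator to all of them. Given estimates $\hat f_0,\dots,\hat f_J\in L^1(\mathbb R^d)$, let $\hat\mu$ minimize
$$
\sum_{j=0}^Jh_j^\gamma\,\|K_{h_j}*\mu'-\hat f_j\|_1 \tag{4.1}
$$
over $\mu'\in\mathcal P$ to within $1/n$. A countable dense set of generators allows a measurable choice.

**Lemma 4.1.** *For every $\mu\in\mathcal P$,*
$$
d_\gamma(\hat\mu,\mu)\le C\Big(h_J^\gamma+\sum_{j=0}^Jh_j^\gamma\,\|\hat f_j-K_{h_j}*\mu\|_1+\frac1n\Big).
$$

*Proof.* If $\|f\|_{\mathcal H^\gamma}\le1$, Taylor's formula gives $\|K_h*f-f\|_\infty\le Ch^\gamma$. Hence the telescoping series
$$
f=K_1*K_1*f+\sum_{j\ge0}(K_{h_{j+1}}+K_{h_j})*(K_{h_{j+1}}-K_{h_j})*f
$$
converges uniformly. Integrating it against $\hat\mu-\mu$ yields
$$
d_\gamma(\hat\mu,\mu)\le C\sum_{j\ge0}h_j^\gamma\,\|K_{h_j}*(\hat\mu-\mu)\|_1 .
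$$
The terms with $j>J$ sum to at most $Ch_J^\gamma$. For the others, insert $\hat f_j$ and use that $\mu$ is a candidate in (4.1). ∎

### 4.2 Approximation errors

#### 4.2.1 Polynomial generators

Polynomials of degree $D$ in $\ell$ variables form a space of dimension about $D^\ell$. After a polynomial pushforward to $\mathbb R^d$, only $O(D^d)$ dimensions remain. The proof adapts Bernstein's dimension count for holonomic modules (Bernstein, 1972; Coutinho, 1995), but needs no result from that theory.

**Lemma 4.2.** *Let $B\subset\mathbb R^\ell$ be a closed box, and let $P:\mathbb R^\ell\to\mathbb R^d$ be a polynomial map of degree at most $r$, where $r\ge1$. For each integer $D\ge1$, the space of signed measures*
$$
\{P_\#(f\mathbf 1_B\,dz):\ f\text{ a polynomial of degree at most }D\}
$$
*has dimension at most $CD^d$, where $C$ depends only on $\ell,d,r$.*

*Proof.* We may take $B=[-1,1]^\ell$. Let $U_j$ be the $\ell$-fold tensor power of the span of the one-variable distributions
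$$
z^a\mathbf 1_{[-1,1]},\qquad\delta_1^{(a)},\qquad\delta_{-1}^{(a)}\qquad(0\le a\le j).
$$
Then $\dim U_j\le(3j+3)^\ell$. Differentiation in a coordinate and multiplication by a coordinate both map $U_j$ into $U_{j+1}$.

For $S\in U_j$ and a multi-index $\sigma\in\mathbb N^d$, define a compactly supported distribution in $(z,x)\in\mathbb R^\ell\times\mathbb R^d$ by
$$
\langle[S,\sigma],\varphi\rangle=\big\langle S,\ (\partial_x^\sigma\varphi)(z,P(z))\big\rangle .
$$
The chain rule gives
$$
\partial_{z_l}[S,\sigma]=[\partial_lS,\sigma]+\sum_{i=1}^d[(\partial_lP_i)S,\ \sigma+e_i].
$$
Therefore the increasing spaces $\Gamma_j=\operatorname{span}\{[S,\sigma]:S\in U_{rj},\ |\sigma|\le j\}$ satisfy
$$
\partial_{z_l}\Gamma_j\subset\Gamma_{j+1}\ \text{ for all }l,\qquad\dim\Gamma_j\le Cj^{\ell+d}\quad(j\ge1).
$$

Let $\pi$ denote integration over $z_1$. The operator $\partial_{z_1}$ is injective on compactly supported distributions, and $\pi\partial_{z_1}=0$. So the kernel of $\pi$ on $\Gamma_j$ contains a copy of $\Gamma_{j-1}$, and
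$$
\dim\pi\Gamma_j\le\dim\Gamma_j-\dim\Gamma_{j-1}.
$$
The left side is nondecreasing in $j$. Summing from $j+1$ to $2j$ gives
$$
\dim\pi\Gamma_j\le j^{-1}\dim\Gamma_{2j}\le Cj^{\ell+d-1}.
$$
Since $\pi$ commutes with the remaining derivatives, the argument can be repeated for $z_2,\dots,z_\ell$. The final image of $\Gamma_D$ has dimension at most $CD^d$. It contains the image of $[f\mathbf 1_B,0]$, which is $P_\#(f\mathbf 1_B\,dz)$. ∎

#### 4.2.2 Smooth generators

A smooth generator is locally a small perturbation of a polynomial. Convolution turns this perturbation of the map into a perturbation of a density, to which Lemma 4.2 applies.

**Theorem 4.3.** *Let $0<h\le1$ and $1\le N\le1/h$. The set $\{K_h*\mu:\mu\in\mathcal P\}$ is covered by at most $e^H$ balls in $L^1(\mathbb R^d)$ of radius $CN^{1-\beta}$, where*
$$
H=C\,(Nh)^{-k/\beta}\,N^m\,\log^{d+1}(2/h).
$$

*Proof.* Since $\nabla K$ is integrable,
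$$
\|K_h*(g_\#\nu-g'_\#\nu)\|_1\le C\|g-g'\|_\infty/h. \tag{4.2}
$$
The class $\mathcal G^\beta(L)$ has a uniform $\delta$-net of log-cardinality at most $C\delta^{-k/\beta}$ (Kolmogorov and Tikhomirov, 1959). Taking $\delta=hN^{1-\beta}$ proves the theorem when $k\le d$. Assume from now on that $k>d$, and put $\varepsilon=Nh\le1$.

*Step 1: localization.* Divide $[0,1]^k$ into at most $C\varepsilon^{-k/\beta}$ equal cubes of side at most $\varepsilon^{1/\beta}$. Then $g_\#\nu$ is the average of the pushforwards $\mu_I$ of the uniform distributions on the cubes $I$. After rescaling $I$ to $[-1,1]^k$, we can write
$$
g=P+\varepsilon u,\qquad\|u\|_{\mathcal H^\beta}\le C.
$$
Here $P$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$, with coefficients rounded to multiples of $\varepsilon$. There are at most $(C/\varepsilon)^C$ possible polynomials $P$.

*Step 2: smoothing the remainder.* Extend $u$ to $\mathbb R^k$ with Hölder norm at most $C$. Let $u_N$ be its convolution at scale $1/N$ with a $k$-dimensional kernel of the same form as $K$, whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Then $\|u-u_N\|_\infty\le CN^{-\beta}$. By (4.2), replacing $u$ with $u_N$ changes $K_h*\mu_I$ by at most $CN^{1-\beta}$ in $L^1$.

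The map $u_N$ is entire. Because $\nabla u$ is bounded, $\nabla u_N$ is bounded by $C$ on the strip $\max_l|\operatorname{Im}z_l|\le1/N$. Thus $|\operatorname{Im}u_N|\le C/N$ on that strip.

*Step 3: lifting.* After this replacement, $K_h*\mu_I$ is exactly the pushforward of the signed measure
$$
2^{-k}N^dF(z,y)\,dz\,dy\ \text{ on }[-1,1]^k\times\mathbb R^d,\qquad F(z,y)=K\big(N(y-u_N(z))\big),
$$
under the polynomial map $(z,y)\mapsto P(z)+\varepsilon y$. Fix a constant $R$ with $R\ge\|u_N\|_\infty+1$ for all the maps under consideration. Restricting $y$ to $[-R,R]^d$ costs at most $Ce^{-cN^2}\le CN^{1-\beta}$ in total variation.

By Step 2, $F$ is holomorphic and bounded by $C$ when all imaginary parts are at most $1/N$. Its Chebyshev coefficients on $[-1,1]^k\times[-R,R]^d$ are therefore bounded by $Ce^{-c|\sigma|/N}$, by Cauchy's estimate on a product of ellipses. Truncating at total degree $D$ gives uniform error at most $CN^{k+d}e^{-cD/N}$. For a suitable $D\le CN\log(2N)$, this error is at most $N^{1-\beta-d}$.

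Apply Lemma 4.2 with $\ell=k+d$. It shows that $K_h*\mu_I$ is within $CN^{1-\beta}$ of a linear space $V_P$ that does not depend on $u$, with
$$
\dim V_P\le C\big(N\log(2N)\big)^d.
$$
The space lies in $L^1(\mathbb R^d)$, since the lifted map is an affine bijection in $y$ for each $z$.

*Step 4: counting.* The approximating element has norm at most $C$. The ball of that radius in $V_P$ has an $N^{1-\beta}$-net of log-cardinality at most $CN^d\log^{d+1}(2N)$. Choose a polynomial and a net point for each cube $I$, and average over $I$. This gives a cover of radius $CN^{1-\beta}$ and log-cardinality at most
$$
C\varepsilon^{-k/\beta}\big(\log(2/\varepsilon)+N^d\log^{d+1}(2N)\big)\le H.\qquad∎
$$

Covering the generators themselves would give $N^k$ in place of $N^d$. This saving is what makes Theorems 3.2 and 3.3 sharp.

### 4.3 Stochastic errors

We use the empirical distribution at coarse scales and the minimum distance method of Yatracos (1985) at finer ones.

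**Lemma 4.4.** *Let $0<h\le1$. Uniformly over $\mu\in\mathcal P$, the following hold.*

*(i) $\mathbb E\|K_h*(\mu_n-\mu)\|_1\le C(nh^m)^{-1/2}$.*

*(ii) For $N$ and $H$ as in Theorem 4.3, there is an estimator $\hat f$ with*
$$
\mathbb E\|\hat f-K_h*\mu\|_1\le C\big(N^{1-\beta}+\sqrt{H/n}\big).
$$

*Proof.* (i) The support of $\mu$ is a bounded Lipschitz image of $[0,1]^k$ in $\mathbb R^d$. It therefore splits into at most $Ch^{-m}$ Borel sets $A$ of diameter at most $h$. The standard deviation of $K_h*\mu_n(x)$ is at most
$$
n^{-1/2}\sum_A\mu(A)^{1/2}\sup_{x'\in A}|K_h(x-x')|.
$$
Each supremum has integral at most $C$ in $x$. Integrate and apply the Cauchy–Schwarz inequality.

(ii) Let $f_1,\dots,f_M$ be the centers in Theorem 4.3, and let $\delta$ be the radius. Define
$$
\|f\|_*=\max_{a,b}\Big|\int\operatorname{sign}(f_a-f_b)\,f\Big|.
$$
This seminorm is at most the $L^1$ norm, with equality on differences of centers. Let $\hat f$ be a center minimizing $\|\hat f-K_h*\mu_n\|_*$. Comparison with a center within $\delta$ of $K_h*\mu$ gives
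$$
\|\hat f-K_h*\mu\|_1\le3\delta+2\|K_h*(\mu_n-\mu)\|_* .
$$
The last seminorm is the largest absolute value of $M^2$ centered empirical means of functions bounded by $\|K\|_1$. By Hoeffding's inequality, its expectation is at most $C\sqrt{\log(2M)/n}$. ∎

## 5 Related work

In equal dimensions, a transport of order $s+1$ is provided by Dacorogna and Moser (1990) and by the regularity theory of optimal transport (Caffarelli, 1992; Cordero-Erausquin, 1999). For continuous positive densities, Rivière and Ye (1996) obtain every order below one. For $k<d$, space-filling maps of the sharp order $k/d$ were constructed by Badger and Palmer (2026) and Shchepin (2026). Bailey and Telgarsky (2018) and Yang et al. (2022) study approximate generation from few latent variables by ReLU networks, and the latter work underlies the construction of Liu et al. (2021). Mikulincer and Shenfeld (2024) use an infinite-dimensional latent space to obtain contractive transports under convexity assumptions.

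Smooth maps that are flat on a Cantor set with a large image go back to Whitney (1935) and Kaufman (1979). The ratio $k/d$ also occurs in the quantitative Sard theorem of Yomdin (1983), from which we borrow local polynomial approximation. Those results concern the size of an image. Theorem 3.1 prescribes the entire pushforward measure, which requires control of the mass lying outside the Cantor set. Our recursive slab partition is of the kind used by Ajtai et al. (1984).

On the statistical side, Liang (2021) and Niles-Weed and Berthet (2022) obtain minimax rates for smooth densities. Schreuder et al. (2021) and Chae (2022) give bounds for smooth generators. Stéphanovitch et al. (2024) obtain the first two terms of (1.1) for $k\le d$ and discriminators of order at least one, with a torus as latent space. Tang and Yang (2023) obtain a three-term rate of the same form for smooth densities on regular submanifolds. Theorem 3.3 agrees with these rates when $k\le d$. It needs no manifold assumption, and its main new content is the range $k>d$.

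## 6 Conclusion

We have shown that the critical smoothness of a generator with $k\ge d$ latent variables is $\max\{s+1,k/d\}$. We have also found the minimax exponent of the smooth generator model for every pair of dimensions.

Several limitations remain. We do not decide whether the endpoint $\beta=k/d$ is attained when $k/d>s+1$, and exact generation is proved only on the torus. The bounds on $R_n$ differ by logarithmic factors, and their constants depend on the dimensions. The estimator searches over large nets, and we do not know whether a computationally efficient one achieves the same rate.

# Appendix

We prove Theorems 3.1, 3.2 and 3.3 in that order.

## A Proof of Theorem 3.1

We first generate a density up to a uniformly small error, and then remove the error by a fixed point argument.

### A.1 Matching at every scale

**Proposition A.1.** *Let $k>d$, $0<\beta<k/d$, $\Lambda\ge1$ and $\delta>0$. There are $\kappa\in(0,1)$ and $L<\infty$ with the following property. To each probability density $q$ on $[0,1]^d$ with $\sup q\le\Lambda\inf q$, one can assign $g_q\in\mathcal G^\beta(L)$ so that:*

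*(i) $g_q$ generates $\kappa q+F_q$, where $0\le F_q\le\delta$;*

*(ii) if $q_n\to q$ weak-$*$ in $L^\infty$ within this class, then $g_{q_n}\to g_q$ uniformly.*

*Proof.* Choose an integer $b\ge20\Lambda^2$ with
$$
\Lambda^{1/d}\,b^{\beta-k/d}\le\tfrac12 . \tag{A.1}
$$
Put $V=b^{k-d}$, so that $V\ge b$. Let $\eta_j=\eta(j+1)^{-d-2}$ for $j\ge0$, where $0<\eta\le1/8$ is chosen later. Then $\prod_j(1-\eta_j)\ge3/4$. Constants in this proof may depend on $b$ and $\Lambda$, but not on $\eta$, $j$ or $q$.

*Step 1: boxes and labels.* Each latent box $B$ will carry a target box $Q$, called its label. At level zero, $B=[0,1]^k$ and $Q=[0,1]^d$.

Let $B$ have level $j$, and put $i=1+(j\bmod d)$. Rescale each axis to obtain coordinates $\zeta\in[-1,1]^k$ on $B$. Divide the $l$th axis into equal intervals: $b^d$ of them if $l=i$, $b$ if $l>d$, and one otherwise. Shrink each interval about its midpoint by the factor $1-\eta_j$, and call the result a *core*. The complement $E_l$ of the cores in $[-1,1]$ has length $2\eta_j$.

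The children of $B$ are the $b^k$ products of cores. Index them by $(v,t)$. Here $t=1,\dots,b^d$ numbers the cores on axis $i$ from left to right, and $v=1,\dots,V$ numbers the products of cores on the other axes.

Cut $Q$ perpendicularly to axis $i$ into $b^k$ slabs of equal $q$-mass, numbered from left to right. The child $(v,t)$ receives slab number $(t-1)V+v$ as its label. The width of this slab relative to $Q$ satisfies
$$
c_0:=\Lambda^{-1}b^{-k}\le\rho_{v,t}\le\Lambda b^{-k}. \tag{A.2}
$$
At level $j$ there are $b^{kj}$ congruent latent boxes, with sides at least $cb^{-j}$. Their labels tile $[0,1]^d$. Each label has $q$-mass $b^{-kj}$ and sides between $c_0^j$ and $C(\Lambda b^{-k})^{j/d}$.

*Step 2: the maps.* We construct smooth maps $g^{(j)}$ with the following property. If a level-$j$ box has a label with center $x$ and side lengths $w_1,\dots,w_d$, then on that box
$$
\frac{g_l^{(j)}-x_l}{w_l}=A_l\zeta_l+B_l\zeta_k+C_l\qquad(l\le d), \tag{A.3}
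$$
where
$$
3\le A_l\le4,\qquad B_l\ge b^{-d},\qquad B_l+|C_l|\le1. \tag{A.4}
$$
Define $g^{(0)}$ by $(A_l,B_l,C_l)=(4,1,0)$.

Step $j$ changes only component $i$, and resets its coefficients to $(4,1,0)$ on each child. For another component $l$, passing to a child multiplies $A_l$ by $1-\eta_j$ and $B_l$ by $(1-\eta_j)/b$, and preserves $B_l+|C_l|\le1$. This happens at most $d-1$ times between resets, so (A.4) persists.

We now describe the change on a box $B$. Let $\ell$ be the right side of (A.3) for $l=i$. Let $y_{v,t}\in[-\frac12,\frac12]$ be the $i$th coordinate of the center of the label of child $(v,t)$, normalized as in (A.3). With $\zeta'$ denoting the rescaled coordinates of that child, extended affinely to $B$, put
$$
\ell_{v,t}=y_{v,t}+\rho_{v,t}(4\zeta_i'+\zeta_k'),\qquad\ell_{v,0}=\ell_{v,b^d+1}=\ell .
$$

Choose smooth cutoffs $0\le\theta_v\le1$ in the variables other than $\zeta_i$. Each equals one on the $v$th product of cores and is compactly supported inside the corresponding product of unshrunk intervals. Number the components of $E_i$ from left to right by $t=0,\dots,b^d$. Let $\chi_t(\zeta_i)$ be a smooth nondecreasing function that rises from zero to one strictly inside component $t$. We take these functions independent of $q$, with derivatives of order $r$ bounded by $C_r\eta_j^{-r}$.

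Replace $\ell$ by
$$
\psi=\Big(1-\sum_v\theta_v\Big)\ell+\sum_v\theta_v\Phi_v,\qquad
\Phi_v=\ell+\sum_{t=0}^{b^d}\chi_t(\zeta_i)\,(\ell_{v,t+1}-\ell_{v,t}).
$$
Then $\psi=\ell$ near $\partial B$, and $\psi=\ell_{v,t}$ on child $(v,t)$. Making this change in every level-$j$ box defines $g^{(j+1)}$.

*Step 3: monotonicity.* Suppose $\theta_v\ne0$ and $\zeta_i$ lies in core $t$ or in an adjacent component of $E_i$. Then $|\zeta_i'|,|\zeta_k'|\le2$, so
$$
|\ell_{v,t}-y_{v,t}|\le10\Lambda b^{-k}\le\tfrac12 .
$$
By (A.2) and $V\ge20\Lambda^2$,
$$
y_{v,t+1}-y_{v,t}\ge Vc_0\ge20\Lambda b^{-k}.
$$
On the first and last components of $E_i$, (A.4) gives $\ell\le-1$ and $\ell\ge1$, respectively. Hence $\ell_{v,t+1}\ge\ell_{v,t}$ wherever $\theta_v\chi_t'\ne0$, for every $t=0,\dots,b^d$.

Each $\ell_{v,t}$ depends only on $\zeta_i$ and $\zeta_k$, with both slopes at least $c_0$. At each point, $\Phi_v$ is a convex combination of two consecutive $\ell_{v,t}$. We conclude:

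- **(M1)** On all of $B$, $|\psi|\le5$ and $\partial\psi/\partial\zeta_i\ge c_0$.
- **(M2)** For fixed $\zeta_i$, on each product of cores in the other variables, $\psi$ is an affine function of $\zeta_k$ alone with slope at least $c_0$.

*Step 4: convergence.* The derivatives of $\psi-\ell$ of order $r$ are bounded by $C_r\eta_j^{-r}$. By Step 1, (1.2) and (A.1),
$$
\|g^{(j+1)}-g^{(j)}\|_{\mathcal H^\beta}\le C(\Lambda b^{-k})^{j/d}(\eta_jb^{-j})^{-\beta}\le C2^{-j}\eta_j^{-\beta}.
$$
This is summable. So $g^{(j)}$ converges in $\mathcal H^\beta$, uniformly in $q$, to a map $g_q\in\mathcal G^\beta(L)$, where $L$ depends on $\eta$.

The slab boundaries are quantiles of densities bounded above and below. By induction on the level, they are continuous under weak-$*$ convergence of $q$. Each $g^{(j)}$ depends continuously on finitely many boundaries, which proves (ii).

*Step 5: mass on the limit set.* Let $S$ be the set of points that lie in a box at every level. Its measure is $\kappa=\prod_j(1-\eta_j)^k$, independently of $q$.

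On a level-$j$ box $B$, the map $g^{(j)}$ takes values in the concentric dilate $10Q$ of its label. The labels are nested and their diameters tend to zero, so $g_q(S\cap B)$ lies in the closed box $Q$. Also,
$$
|S\cap B|=\kappa b^{-kj}=\kappa\int_Qq .
$$
Testing against continuous functions and letting $j\to\infty$ shows that $(g_q)_\#(\nu|_S)$ has density $\kappa q$.

*Step 6: mass in the gaps.* Let $G$ be the part of a level-$j$ box $B$ outside its children. There $g_q=g^{(j+1)}$. Write $y(\zeta)\in\mathbb R^d$ for the value of this map, normalized as in (A.3). We claim that, for every Borel set $Y\subset\mathbb R^d$,
$$
|\{\zeta\in G:\ y(\zeta)\in Y\}|\le C\eta_j|Y|. \tag{A.5}
$$

For $l\le d$ with $l\ne i$, replace the variable $\zeta_l$ by $y_l=A_l\zeta_l+B_l\zeta_k+C_l$. The Jacobian is bounded above and below. Fix these $y_l$, and let $Y'\subset\mathbb R$ be the corresponding slice of $Y$. The remaining variables are $\zeta_i,\zeta_{d+1},\dots,\zeta_k$, and $G$ splits into two parts.

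In the first part, $\zeta_l\in E_l$ for some $l\ne i$. This condition involves only $(\zeta_{d+1},\dots,\zeta_k)$. It confines them to a set of measure at most $C\eta_j$; for $l\le d$ this uses $B_l\ge b^{-d}$. For each such choice, (M1) shows that $\psi\in Y'$ on a set of $\zeta_i$ of measure at most $|Y'|/c_0$.

In the second part, $\zeta_i\in E_i$ and all other coordinates lie in cores. Fix every remaining variable except $\zeta_k$. By (M2), $\psi\in Y'$ on a set of $\zeta_k$ of measure at most $b|Y'|/c_0$. Since $|E_i|=2\eta_j$, this part also has measure at most $C\eta_j|Y'|$. Integrating over the fixed $y_l$ proves (A.5).

In the original coordinates, $(g_q)_\#(\nu|_G)$ is therefore supported in $10Q$ and has density at most $C\eta_j|B|/|Q|$. This is at most $C\eta_j$, because $|B|\le\int_Qq\le\Lambda|Q|$.

Group the level-$j$ labels by the vector $(\lfloor\log_2w_l\rfloor)_{l\le d}$. There are at most $C(j+1)^d$ groups. Labels in one group have disjoint interiors and comparable corresponding sides, so their dilates have bounded overlap. All dilates lie in a fixed bounded set, so reduction modulo $\mathbb Z^d$ costs a constant factor.

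The gaps of all levels make up the complement of $S$. Together they contribute a density
$$
F_q\le C\sum_{j\ge0}\eta_j(j+1)^d\le C\eta .
$$
Choosing $\eta$ with $C\eta\le\delta$ proves (i). ∎

### A.2 Removing the error

Let $p$ satisfy Assumption 1. Let $\mathcal Q$ be the set of probability densities with $(2\Lambda_0)^{-1}\le q\le2\Lambda_0$. It is convex, and it is compact and metrizable in the weak-$*$ topology. Apply Proposition A.1 with $\Lambda=4\Lambda_0^2$ and $\delta=(2\Lambda_0)^{-1}$. Since $1-\kappa=\int F_q\le\frac12$, the map
$$
T(q)=(p-F_q)/\kappa
$$
sends $\mathcal Q$ into itself.

If $q_n\to q$, then (ii) shows that the generated measures $\kappa q_n+F_{q_n}$ converge weakly to $\kappa q+F_q$. The $F_{q_n}$ are uniformly bounded, so $F_{q_n}\to F_q$ weak-$*$. Thus $T$ is continuous, and the Schauder–Tychonoff theorem gives a fixed point $q$. For this $q$, the map $g_q$ generates $\kappa q+F_q=p$. ∎

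## B Proof of Theorem 3.2

### B.1 Existence of generators

We use the following known result (Caffarelli, 1992; Cordero-Erausquin, 1999). Let $s>0$ be a non-integer, and let $p\in\mathcal H^s(\mathbb T^d)$ be a positive density. Then the optimal transport from the uniform distribution to $p$ has the form $x\mapsto x+\nabla v(x)$ with $v\in\mathcal H^{s+2}(\mathbb T^d)$.

Applying this map to the first $d$ latent coordinates gives $\beta^*\ge s+1$. For integer $s$, use non-integer orders increasing to $s$. When $k>d$, Theorem 3.1 gives $\beta^*\ge k/d$.

### B.2 A density with no smoother generator

Let $\phi\ne0$ be smooth and compactly supported in $(0,1)^d$, with $\int\phi=0$ and $|\phi|\le1/4$. With independent uniform signs $\omega_{j,I}$, define on $\mathbb T^d$
$$
p=1+\sum_{j\ge1}j^{-2}2^{-js}\sum_{I\in\{0,\dots,2^j-1\}^d}\omega_{j,I}\,\phi_{j,I},\qquad\phi_{j,I}(x)=\phi(2^jx-I).
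$$
Then $\frac12\le p\le\frac32$, and (1.2) shows that $p$ satisfies Assumption 2.

Fix $k\ge d$, $L>0$ and $\beta>\max\{s+1,k/d\}$. Choose $\tau\in(0,1]$ with $\|K_\tau*\phi-\phi\|_1\le\frac12\|\phi\|_1$, and put $h=\tau2^{-j}$. For fixed $j$, the $\phi_{j,I}$ have disjoint supports. The triangle inequality therefore gives, for all real $a_I$,
$$
\Big\|K_h*\sum_Ia_I\phi_{j,I}\Big\|_{L^1(\mathbb T^d)}\ge\tfrac12\|\phi\|_1\,2^{-jd}\sum_I|a_I|. \tag{B.1}
$$

Choose $\theta$ with $s/(\beta-1)<\theta<1$, and apply Theorem 4.3 with $N=h^{-\theta}$. Periodization commutes with convolution and does not increase the $L^1$ norm. So if $p$ has a generator in $\mathcal G^\beta(L)$, then $K_h*p$ lies in one of at most $e^H$ fixed balls of $L^1(\mathbb T^d)$. As $j\to\infty$, their radius and number satisfy
$$
Ch^{\theta(\beta-1)}=o(j^{-2}2^{-js}),\qquad
H=Ch^{-(1-\theta)k/\beta-\theta d}\log^{d+1}(2/h)=o(2^{jd}).
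$$
The second estimate uses $k/\beta<d$.

Condition on the signs at all levels other than $j$. By (B.1), for large $j$, two sign vectors that put $K_h*p$ in the same ball differ in at most a quarter of their coordinates. By Hoeffding's inequality, each ball has conditional probability at most $\exp(-2^{jd}/8)$.

The event that $p$ has a generator in $\mathcal G^\beta(L)$ is thus contained in events of probability at most $\exp(H-2^{jd}/8)\to0$. Take a countable union over $k$, integer $L$, and rational $\beta>\max\{s+1,k/d\}$. Almost every $p$ then has the asserted property. ∎

## C Proof of Theorem 3.3

Put
$$
h_-=n^{-\max\{\beta/k,\,1/d\}},\qquad h_+=n^{-1/(2\beta-2+m)}.
$$
Then $n^{-\alpha}=\max\{n^{-1/2},\,h_+^{\beta-1+\gamma},\,h_-^\gamma\}$ and $(nh_+^m)^{-1/2}=h_+^{\beta-1}$.

### C.1 The upper bound

Let $J$ be the largest integer with $h_J\ge h_-$. Then $J\le C\log n$ and $h_J^\gamma\le Cn^{-\alpha}$. By Lemma 4.1, it suffices to find, for each $h\in[h_-,1]$, an estimator $\hat f$ with
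$$
h^\gamma\,\mathbb E\|\hat f-K_h*\mu\|_1\le Cn^{-\alpha}(\log n)^{(d+1)/2}. \tag{C.1}
$$
With $\hat f=K_h*\mu_n$, Lemma 4.4(i) bounds the left side by $Ch^{\gamma-m/2}n^{-1/2}$. This is a power of $h$, so on any interval it is largest at an endpoint.

If $\beta m\le k$, then $m=d$ and $h_-=n^{-1/d}$. The endpoint values on $[h_-,1]$ are $Ch_-^\gamma$ and $Cn^{-1/2}$, which proves (C.1).

If $\beta m>k$, then $h_-=n^{-\beta/k}<h_+$. On $[h_+,1]$ the endpoint values are $Ch_+^{\beta-1+\gamma}$ and $Cn^{-1/2}$, so (C.1) holds there.

For $h\in[h_-,h_+]$, write $h=h_-^{1-t}h_+^t$ with $0\le t\le1$, and take $N=h_+^{-t}$. Then $Nh=h_-^{1-t}\le1$, and
$$
N^{1-\beta}=h_+^{t(\beta-1)},\qquad
\frac{(Nh)^{-k/\beta}N^m}{n}=(nh_+^m)^{-t}=h_+^{2t(\beta-1)}.
$$
Lemma 4.4(ii) bounds the left side of (C.1) by
$$
C\,(h_-^\gamma)^{1-t}\,(h_+^{\beta-1+\gamma})^t\,(\log n)^{(d+1)/2},
$$
which proves (C.1) in this range as well.

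### C.2 The lower bound

A fixed dilation of $\mathbb R^d$ changes $d_\gamma$ by at most a constant factor. It therefore suffices to use generators whose Hölder norms are bounded by some constant.

We use Assouad's argument in the following form. Suppose that $\mu_\omega\in\mathcal P$ for $\omega\in\{0,1\}^M$, and that:

- there are functions $f_1,\dots,f_M$ with $\|\sum_I\pm f_I\|_{\mathcal H^\gamma}\le C$ for all signs;
- $\int f_I\,d\mu_\omega$ depends only on $\omega_I$, and its two values differ by at least $\Delta$;
- $\int(\sqrt{d\mu_\omega}-\sqrt{d\mu_{\omega'}})^2\le1/n$ whenever $\omega$ and $\omega'$ differ in one coordinate.

Then
$$
R_n\ge cM\Delta. \tag{C.2}
$$
Indeed, $d_\gamma(\hat\mu,\mu_\omega)\ge c\sum_I|\int f_I\,d(\hat\mu-\mu_\omega)|$. Neighboring $n$-fold product measures have Hellinger affinity at least $1/2$, so their minimum has mass at least $1/8$. Under the uniform prior on $\omega$, each summand therefore has expectation at least $\Delta/16$.

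Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\varphi(x)=x_1$ on $[-\frac14,\frac14]^d$. In each dimension $\ell$, fix a nonzero smooth $\phi_\ell$ supported in $(-\frac14,\frac14)^\ell$ with $0\le\phi_\ell\le1$.

*The first two terms.* This is the standard construction for smooth densities. Let $h\in[h_+,1]$ be the reciprocal of an integer. Divide $[0,1]^m\subset\mathbb R^d$ into $h^{-m}$ cubes with centers $x_I$. With $\bar z=(z_1,\dots,z_m)$ and $a=c(nh^m)^{-1/2}\le ch^{\beta-1}$, put
$$
g_\omega(z)=\bar z+ah\sum_I\omega_I\,\phi_m\Big(\frac{\bar z-x_I}h\Big)e_1,\qquad
f_I(x)=h^\gamma\varphi\Big(\frac{x-x_I}h\Big).
$$
The required Hölder norms are bounded by (1.2).

For small $c$, the map $\bar z\mapsto g_\omega$ is a diffeomorphism. It preserves the concentric half-size cube in each cell and gives density $1+O(a)$ there. Neighboring hypotheses thus have squared Hellinger distance at most $Ca^2h^m\le1/n$. Moreover, $\Delta=ah^{\gamma+m}\int\phi_m$.

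By (C.2), $R_n\ge cah^\gamma$. Taking $h=1$ and $h=1/\lfloor1/h_+\rfloor$ gives
$$
R_n\ge c\max\{n^{-1/2},\,h_+^{\beta-1+\gamma}\}. \tag{C.3}
$$

*The third term.* Here we again match equal numbers of latent cells and target points. Let $T$ be the least multiple of $kd$ with $M:=2^T\ge2n$. For $0\le t<T$, write
$$
t=k(j-1)+(l-1)=d(j'-1)+(l'-1),\qquad1\le l\le k,\quad1\le l'\le d.
$$
Let $b_t(z)$ be the $j$th binary digit of $z_l$, and put $v_t=2^{-j'}e_{l'}$. The map $\sum_tb_tv_t$ sends the $M$ dyadic cubes of side $r=M^{-1/k}$ to distinct points of the grid $M^{-1/d}\mathbb Z^d$.

Mollify each periodic function $b_t$ at radius $\eta2^{-j}$, where $\eta=1/(40T)$, and call the resulting sum $G$. By (1.2),
$$
\|G\|_{\mathcal H^\beta}\le CT^\beta\sum_{t<T}2^{t(\beta/k-1/d)}\le CA,\qquad
A:=T^{\beta+1}M^{\max\{\beta/k-1/d,\,0\}}.
$$

Suppose that mollifying $b_t$ changes its value somewhere in the concentric half-size cube of a dyadic cube. Then $\eta2^{-j}\ge r/4$, and the whole cube lies within $5\eta2^{-j}$ of the set $\{z_l\in2^{-j}\mathbb Z\}$. Over all $t$, such cubes have total volume at most $10\eta T=1/4$.

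Hence $G/A$ is constant on the half-size cubes of at least $3M/4$ cubes $I$. Denote their centers by $z_I$ and the constant values by $x_I$. The $x_I$ are distinct points of $\varepsilon\mathbb Z^d$, where
$$
\varepsilon=T^{-\beta-1}M^{-\max\{\beta/k,\,1/d\}}\le r^\beta .
$$
Summing over these cubes, put
$$
g_\omega(z)=\frac{G(z)}A+\frac\varepsilon4\sum_I\omega_I\,\phi_k\Big(\frac{z-z_I}r\Big)e_1,\qquad
f_I(x)=\varepsilon^\gamma\varphi\Big(\frac{x-x_I}\varepsilon\Big).
$$
The required Hölder norms are again bounded by (1.2).

Changing $\omega_I$ changes the generator on a set of measure at most $1/M$, so the squared Hellinger distance is at most $2/M\le1/n$. The affected mass stays on the segment from $x_I$ to $x_I+\varepsilon e_1/4$, where every other test function vanishes. Thus $\Delta=\frac14\varepsilon^\gamma M^{-1}\int\phi_k$, and (C.2) gives
$$
R_n\ge c\,\varepsilon^\gamma\ge c\,h_-^\gamma(\log n)^{-\gamma(\beta+1)}.
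$$
Together with (C.3), this proves the lower bound. ∎
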